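# Nonlinear Meta-learning Must Saturate, but Later and at a Faster Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ regression tasks share a low dimensional subspace of a reproducing kernel Hilbert space, the known guarantees for a new task stop improving at a threshold $N_*$. Beyond it, the squared excess risk exceeds the parametric rate by a factor $\Omega$ caused by the bias within each source task. We determine how much of this loss is unavoidable. For sources of smoothness $r\le 1/2$, the minimax loss over all learners is $\Omega^{1/(2r+2)}$. A learner that must serve every target reaches this floor with $\Omega N_*$ tasks, and no fewer. A learner that freezes an estimate of the subspace cannot improve on $\Omega$. These statements hold once the dimension of the subspace exceeds the squared logarithm of the source sample size. They are sharp up to powers of that dimension, of the task diversity, and of logarithms.

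## 1 Introduction

Meta-learning uses many source tasks to reduce the data needed on a target task. Averaging over tasks removes variance, but a nonparametric estimate of each task also has a bias. It is then natural to ask whether additional tasks eventually become useless, and what risk remains when they do.

We study this question in the model of Meunier, Li, Gretton and Kpotufe (2023), abbreviated MLGK. There are $N$ source tasks with $n$ samples each and a target task with $n_T$ samples. All regression functions lie in one unknown $s$-dimensional subspace of a reproducing kernel Hilbert space (RKHS), and each task has its own input distribution. The sources have smoothness $r$, eigenvalue decay $p$ and embedding index $\alpha$. Set

$$N_*=n^{\frac{2r+1+p}{\alpha}-1},\qquad \Omega=1\vee n_T\,n^{-2r/\alpha}.$$

For $r\le1/2$ and $N\ge N_*$, MLGK obtain a squared excess risk of order $\Omega/n_T$. Their bound does not improve with further tasks, and they leave lower bounds open.

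We show that their rate is optimal among learners that estimate the subspace and then freeze it. Among all learners, the optimal floor is

$$\frac{\Omega^{1/(2r+2)}}{n_T}.$$

The lower bound hides a direction of the subspace in a short cycle of rare inputs. The whole cycle determines this direction, as the smoothness assumption requires, but the fragments that appear in the samples do not. The matching upper bound replaces a single representation by a list. A list of logarithmic size $M$ has an error $M^{r}$ times smaller, and the target sample selects from it.

### Related Work

We begin with linear representations. Tripuraneni et al. (2021) and Du et al. (2021) give rates that decay with $nN$. Niu et al. (2024) sharpen the upper and lower bounds, and Cai et al. (2026) close the remaining gap in the task diversity. These results assume well conditioned or comparable designs, and their lower bounds vanish as $N$ grows. Zhang et al. (2024) treat nonlinear classes and unequal designs, under a coverage condition on the target that MLGK do not impose. We know of no published lower bound in the model of MLGK.

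Chua et al. (2021) separate fine-tuning from frozen representations when the subspace is only approximately shared. Here it is shared exactly. Fine-tuning in a ball around the estimate of MLGK gives $\Omega^{1/2}/n_T$, which is still polynomially suboptimal.

Our obstruction is an incidental parameter problem in the sense of Neyman and Scott (1948). We use moment matching, as in Lepski et al. (1999), Tian et al. (2017) and Wu and Yang (2019). Cycles with a defect that is invisible locally go back at least to Tseitin (1968). The upper bound uses the tests of Le Cam (1973) and Birgé (1983), and a greedy covering argument like that of Zhang (2002).

## 2 Background & Notations

**Spaces and operators.** Let $\mathcal H$ be a separable RKHS with norm $\|\cdot\|$ and a measurable feature map satisfying $\|\phi(x)\|\le1$. A task is a distribution $\mu$ of $(X,Y)$ with $|Y|\le1$ and regression function $f\in\mathcal H$. Its covariance is $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$. Negative powers of $\Sigma$ are taken on its range, and $\Sigma_\lambda=\Sigma+\lambda I$.

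**The kernel.** Our upper bounds hold for every such kernel. Minimax risks refer to the linear kernel $\phi(x)=x$ on the unit ball of an infinite dimensional Hilbert space, which contains every other case through its feature map.

**Further notations.** We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\|\cdot\|_1$ for the total mass of the variation of a signed measure. The letter $C$ denotes constants that depend only on $(r,p,\alpha)$.

## 3 Nonlinear Meta-learning

### 3.1 Population Set-up

**Assumption 1.** The operator $C_N=\frac1N\sum_{i}f_i\otimes f_i$ formed from the source regression functions has rank $s$, and its nonzero eigenvalues are at least $\gamma$. The target function $f_T$ lies in $\mathcal H_s=\operatorname{ran}C_N$ and has $\|f_T\|\le1$.

The input distribution of the target is arbitrary.

### 3.2 Learning Set-up

A learner maps the source data $\mathcal D$ and the target sample to a function $\hat f$. Its risk is

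$$\operatorname{Risk}(\mathcal D,\mu_T)=\mathbb E\big[\|\hat f-f_T\|^2_{L_2(\mu_T)}\mid\mathcal D\big].$$

We use three minimax risks. Each is the infimum of the levels $\varepsilon$ that some learner guarantees for all sources satisfying Assumptions 1–4.

- $\mathcal R$: for each target, $\operatorname{Risk}\le\varepsilon$ with probability at least $3/4$ over $\mathcal D$.
- $\mathcal R_{\rm all}$: with probability at least $3/4$ over $\mathcal D$, $\operatorname{Risk}\le\varepsilon$ for all targets at once.
- $\mathcal R_{\rm frozen}$: as for $\mathcal R$, with $\hat f$ restricted to an $s$-dimensional subspace of $\mathcal H$ chosen from $\mathcal D$.

The second notion describes a model that is pre-trained once and then used anywhere. The analysis of MLGK has this form, since its event on the sources does not involve the target. Clearly $\mathcal R\le\mathcal R_{\rm all}\wedge\mathcal R_{\rm frozen}$.

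## 4 Main Results

### 4.1 Regularity Assumptions

Fix $0<p\le\alpha\le1$ and $0<r\le1/2$. Every source task satisfies the following conditions, which are those of MLGK with the constants fixed.

**Assumption 2.** The $j$-th eigenvalue of $\Sigma_i$ is at most $j^{-1/p}$.

**Assumption 3.** $\langle\phi(x),\Sigma_i^{\alpha-1}\phi(x)\rangle\le2$ for $\mu_i$-almost every $x$.

**Assumption 4.** $f_i=\Sigma_i^rg_i$ for some $\|g_i\|\le1$.

These imply $\|f_i\|\le1$, and hence $s\le1/\gamma$.

### 4.2 Main Theorems

For $x\ge1$ define

$$\psi(x)=\frac{\Omega^{1/2}}{n_T}\,(x\wedge\Omega)^{-\frac r{2r+2}},\qquad\text{so that}\quad\psi(\Omega)=\frac{\Omega^{1/(2r+2)}}{n_T}.$$

**Theorem 1 (Lower bounds).** Let $N\ge s\ge129$ and $\gamma\le1/(50s)$, and put $J=s\,(nN)^{1/\sqrt s}$. Then

- (a) $\mathcal R\ge J^{-C}\,\Omega^{1/(2r+2)}/n_T$;
- (b) $\mathcal R_{\rm all}\ge J^{-C}\,\psi\big(\max\{1,\;N/N_*,\;\Omega n^{-2p/\alpha}\}\big)$;
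- (c) $\mathcal R_{\rm frozen}\ge J^{-C}\,\Omega/n_T$.

Part (c) matches the rate of MLGK, so a better learner must keep more than one subspace. The next theorem quantifies the benefit. Put $L=\gamma^{-1}\log(8nNn_T)$.

**Theorem 2 (Pre-training a list).** Let $n\ge L^C$ and $1\le M\le(N/N_*)^{1/(2r+2)}$. From $\mathcal D$ one can construct a set $\mathcal G\subset\mathcal H$ with $\log|\mathcal G|\le L^CM$ such that, with probability at least $3/4$,

$$\sup_{f\in\mathcal H_s,\ \|f\|\le1}\ \min_{g\in\mathcal G}\|f-g\|\le L^C\,n^{-r/\alpha}M^{-r}.$$

**Theorem 3 (Upper bound).** If $n\ge L^C$ and $N\ge N_*$, then $\mathcal R_{\rm all}\le L^C\psi(N/N_*)$.

When $s\ge\log^2(nN)$ we have $J\le es$, and the bounds meet.

**Corollary 1.** Assume the hypotheses of Theorems 1 and 3, and $s\ge\log^2(nN)$. The following hold up to factors $L^C$.

**A. Before saturation.** If $1\vee\Omega n^{-2p/\alpha}\le N/N_*\le\Omega$, then

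$$\mathcal R_{\rm all}\asymp\frac{\Omega^{1/2}}{n_T}\Big(\frac{N_*}N\Big)^{\frac r{2r+2}}.$$

**B. After saturation.** If $N\ge\Omega N_*$, then

$$\mathcal R\asymp\mathcal R_{\rm all}\asymp\frac1{n_T}+n_T^{-\frac{2r+1}{2r+2}}\,n^{-\frac r{\alpha(r+1)}}.$$

**Remark 1 (Size of the subspace).** Take $s=\lceil\log^3n\rceil$ and $\gamma=1/(50s)$, with $N$ and $n_T$ arbitrary powers of $n$. Then Corollary 1 is sharp up to logarithms. For fixed $s$, the same lower bounds hold with a loss $(nN)^{C/\sqrt s}$.

**Regimes of Gain.** For $n_T=n$, MLGK reach the parametric rate when $r\ge\alpha/2$. In the setting of Corollary 1, this condition is necessary for every learner. Below it, the comparison is as follows.

| Learner | Source tasks | Squared risk | Case $n_T=n$, $p=\alpha=1$, $r=1/4$ |
|---|---|---|---|
| Target data only | $0$ | $n_T^{-1/2}$ | $n^{-1/2}$ |
| Frozen subspace (MLGK) | $N_*$ | $\Omega/n_T$ | $n^{-1/2}$ |
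| MLGK with fine-tuning | $N_*$ | $\Omega^{1/2}/n_T$ | $n^{-3/4}$ |
| Minimax | $\Omega N_*$ | $\Omega^{1/(2r+2)}/n_T$ | $n^{-4/5}$ |

## 5 Analysis Outline

**Lower bound.** Draw $\xi_1,\dots,\xi_k$ from the unit ball of $\mathbb R^d$ and form the cyclic differences $\xi_j-\xi_{j+1}$. Add a vector $\delta$ of length about $d^{-1/2}$ to one difference, so that their sum is $\delta$. Used as inputs of probability about $1/n$, these vectors allow the regression function a component of size $\epsilon\approx(n^{1/\alpha}d)^{-r}$ along $\delta$.

Any short fragment of the cycle has a bounded likelihood ratio against the case $\delta=0$. We cancel this remaining signal by making a few inputs more probable and adjusting their distribution and labels. The sources then leave a $d$-dimensional cube of radius $\epsilon$ undetermined. A target spread over its coordinates pays $\min\{\epsilon^2/d,\ d/n_T\}$, and optimizing $d$ gives Theorem 1(a).

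**Upper bound.** Suppose the error of a candidate representation has correlation $M^{-1/2}$ with one of polynomially many known vectors. Naming that vector costs logarithmically many bits and removes a fraction $1/M$ of the squared error. After $M$ steps, no such correlation remains. For errors of this kind, the source samples resolve eigenvalues down to $n^{-1/\alpha}/M$, and pairwise tests then halve the error.

## 6 Conclusion

Saturation in nonlinear meta-learning is a property of the statistical problem, but freezing the representation makes it occur earlier and at a larger risk. Several questions remain. Our learner takes exponential time, and we do not treat $r>1/2$. We do not determine the exact rate for fixed $s$. Finally, the floor is the same for $\mathcal R$ and $\mathcal R_{\rm all}$, but a target fixed in advance might reach it with fewer than $\Omega N_*$ tasks.

# Appendix

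Sections A.1–A.3 prove Theorems 1–3, each with its own local notation. Section B contains a lower bound for the target task. Section C states the concentration results that we cite.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

**Parameters.** Let $\ell=\lfloor\sqrt{(s-1)/32}\rfloor\ge2$ and $D=\ell(\ell+1)$. Let $k$ be the power of two in $[16\ell^2,32\ell^2)$, so that $k\le s-1$. Put

$$\vartheta=\tfrac14\wedge(16nN)^{-1/\ell},\quad q_+=\frac{\vartheta}{4kn},\quad\chi=\frac{\vartheta}{2kD},\quad\kappa=\frac{\chi}{32\ell},\quad q_-=\frac{\kappa q_+}{2\ell^2}.$$

Then $J^{-C}/n\le q_-\le1/n$. For integers $1\le B\le d\wedge n^{p/\alpha}$, chosen later, put

$$a^2=\frac{q_-^{1/\alpha-1}}{10(4k)^{1/p}},\qquad\epsilon=\frac1{20\sqrt k}\Big(\frac{Ba^2q_-}d\Big)^r,\qquad\lambda=\frac{Bn^{-1/\alpha}}d.$$

These satisfy

$$J^{-C}\lambda^r\le\epsilon\le\lambda^r.\tag{1}$$

We work in the subspace $\mathbb Re_0\oplus\mathbb R^{s-1}\oplus\mathbb R^d$ of $\mathcal H$. Let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k\subset\mathbb R^{s-1}$, and let $u_{k+1},\dots,u_{2k}$ be its normalized Hadamard basis. Thus $|\langle u_i,u_j\rangle|\le1/(4\ell)$ for $i\ne j$. For $z\in\{\pm1\}^d$ let $\nu_z=\epsilon z/\sqrt d\in\mathbb R^d$.

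All labels are $\pm1$. Let $P_{x,y}$ be the law with input $x$ and label mean $y$, and let $P_0=P_{e_0,1/4}$. An *array* consists of a set $S\subset[2k]$ and triples $(q_j,\zeta_j,v_j)_{j\in S}$. Here $0\le q_j\le q_+$ and $|v_j|\le4\epsilon$, while $\zeta_j\in\mathbb R^d$ has $\|\zeta_j\|\le2$ and vanishes for $j>k$. An array defines inputs and a signed measure

$$x_j=a(u_j+\zeta_j),\qquad\sigma=\sum_{j\in S}q_j\,(P_{x_j,av_j}-P_0),\qquad\|\sigma\|_1\le\vartheta/n.$$

A *$z$-cycle* is an array with $S=[2k]$ and all $q_j\ge q_-$, such that

$$\sum_j\zeta_j=\frac z{2d},\qquad av_j=\langle\nu_z+\beta,x_j\rangle\quad\text{for some }\beta\in\mathbb R^k,\ \|\beta\|\le2\sqrt k\,\epsilon.$$

**Lemma 1 (Admissibility).** Take $B$ $z$-cycles. Give each of their inputs its weight $q_j$, and put the remaining mass on $e_0$. With regression function $e_0/4+\nu_z+\beta$, where $\beta\in\mathbb R^k$ and $\|\beta\|\le2\sqrt k\epsilon$, this task satisfies Assumptions 2–4.

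Split the $N$ tasks into $s$ groups of size at least $N/(2s)$. Fill group $0$ with tasks of the above form. In group $l\ge1$, let the input and the regression function both be the $l$-th basis vector of $\mathbb R^{s-1}$. This family satisfies Assumptions 1–4, with $\mathcal H_s=\mathbb R(e_0/4+\nu_z)\oplus\mathbb R^{s-1}$.

*Proof.* Since $B\le n$, the mass of $e_0$ is at least $1/2$. The other inputs are orthogonal to $e_0$, and contribute to $\Sigma$ an operator of rank at most $2kB$ and trace at most $5a^2B/n$. The first eigenvalue of $\Sigma$ is at most $1$. Any nonzero eigenvalue $\lambda_j$ with $j\ge2$ has $j\le4kB$ and $\lambda_j\le10a^2B/(nj)$. Hence

$$j^{1/p}\lambda_j\le10a^2(B/n)(4kB)^{1/p-1}\le n^{-1/\alpha}B^{1/p}\le1,$$

which is Assumption 2.

By Cauchy–Schwarz, any combination $g=\sum c_jx_j$ of the inputs satisfies

$$\|\Sigma^{-1/2}g\|^2\le\sum c_j^2/q_j.\tag{2}$$

Hölder's inequality and (2) give $\langle x_j,\Sigma^{\alpha-1}x_j\rangle\le(5a^2)^\alpha q_-^{\alpha-1}\le1$. At $e_0$ the value is at most $2$. This proves Assumption 3.

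Let $g=\nu_z+\beta$, so $\|g\|\le3\sqrt k\epsilon$. In each cycle we can write $g=\sum_j\theta_j(u_j+\zeta_j)$. Take $\theta_j=2\epsilon\sqrt d$ for $j\le k$, and use the Hadamard basis to correct the component in $\mathbb R^k$. This gives $\sum\theta_j^2\le20kd\epsilon^2$. Averaging over the $B$ cycles and applying (2) yields $\|\Sigma^{-1/2}g\|^2\le20kd\epsilon^2/(Ba^2q_-)$. Therefore

$$\|\Sigma^{-r}g\|\le\|g\|^{1-2r}\|\Sigma^{-1/2}g\|^{2r}\le5\sqrt k\,\epsilon\Big(\frac d{Ba^2q_-}\Big)^r=\frac14.$$

Also $\|\Sigma^{-r}e_0/4\|\le1/2$, so Assumption 4 holds. The tasks in the other groups satisfy Assumptions 2–4 trivially.

Finally, take a unit vector $h\in\mathcal H_s$ with component $h_1$ in $\mathbb R^{s-1}$. If $\|h_1\|\ge1/5$, the groups $l\ge1$ give $\langle h,C_Nh\rangle\ge1/(50s)$. Otherwise, since $\|\beta\|\le1/10$, every task in group $0$ has $|\langle h,f\rangle|\ge0.97/4-1/50>1/5$. This gives the same bound. ∎

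**Proposition 1 (Hiding a cycle).** There is a random array with measure $\sigma^0$, and for each $z$ a random $z$-cycle with measure $\sigma^z$, such that

$$\big\|\mathbb E(\sigma^z)^{\otimes i}-\mathbb E(\sigma^0)^{\otimes i}\big\|_1\le2\vartheta^\ell n^{-i}\qquad\text{for all }i\ge1.$$

In the array of $\sigma^0$, each $\zeta_j$ is rotation invariant given $S$ and the weights.

*Proof.* **Step 1: interpolation.** Let $\mathcal P$ be the span of the monomials $q^iv^j$, $1\le i\le\ell$, $0\le j\le\ell$, on $[0,q_+]\times[-4\epsilon,4\epsilon]$. Choose $D$ nodes $(q^{(l)},v^{(l)})$ that maximize the absolute Vandermonde determinant. By Cramer's rule, the Lagrange functions $w_l\in\mathcal P$ satisfy $|w_l|\le1$.

They vanish at $q=0$, so Markov's inequality for derivatives of polynomials gives $|w_l(q,v)|\le2\ell^2q/q_+$. Consequently $q^{(l)}\ge q_+/(2\ell^2)\ge q_-$ and $|w_l(q_-,v)|\le\kappa$. Every $F\in\mathbb R\oplus\mathcal P$ satisfies

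$$F(q_-,v)=\Big(1-\sum_lw_l(q_-,v)\Big)F(0,0)+\sum_lw_l(q_-,v)\,F(q^{(l)},v^{(l)}).\tag{3}$$

**Step 2: patterns and their completions.** Let $\xi_1,\dots,\xi_k$ be independent and uniform on the unit ball $\mathbb B\subset\mathbb R^d$. Put $\zeta_j=\xi_j-\xi_{j+1}$ cyclically for $j\le k$, and $\zeta_j=0$ for $j>k$. Let $m_S$ be the law of $\zeta_S=(\zeta_j)_{j\in S}$.

A *pattern* $\tau$ is an array in which each $(q_j,v_j)$ is a node. We write $\sigma_\tau$ for its measure. Define a measure $\Lambda$ on patterns with $|S|\le\ell$ by assigning $\chi^{|S|}m_S$ to each choice of $S$ and of nodes. Its total mass $|\Lambda|$ is at least $1$, and the patterns of size $b$ have mass at most $\vartheta^b/b!$. Let $\sigma^0=\sigma_\tau$ with $\tau\sim\Lambda/|\Lambda|$.

We now complete a pattern with $|S|\le\ell$ to a random $z$-cycle. Put $\delta=z/(2d)$. Each line parallel to $\delta$ meets $\mathbb B\setminus(\mathbb B-\delta)$ in length at most $\|\delta\|=1/(2\sqrt d)$. The volumes of unit balls satisfy $\mathrm{vol}_{d-1}\le\sqrt d\,\mathrm{vol}_d$. Hence $\mathbb B\cap(\mathbb B-\delta)$ has at least half the volume of $\mathbb B$.

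Since $k\ge(\ell+1)^2$, we can choose, as a function of $S$, consecutive indices $j_0-\ell,\dots,j_0$ in $[k]\setminus S$. Let $I=\{j_0-\ell+1,\dots,j_0\}$. Draw $(\xi_j)$ from its conditional law given $\zeta_S$. Then redraw $\xi_j$, $j\in I$, independently and uniformly on $\mathbb B\cap(\mathbb B-\delta)$. Set

$$\zeta_j=\xi_j-\xi_{j+1}+\delta\,\mathbf 1\{j=j_0\}\quad(j\le k),\qquad q_j=q_-\quad(j\notin S).$$

This preserves $\zeta_S$, keeps $\|\zeta_j\|\le2$, and gives $\sum\zeta_j=\delta$.

Next choose $\beta=\sum_{j\in S}c_ju_j$ so that $\langle\beta,u_j\rangle=v_j-\langle\nu_z,\zeta_j\rangle$ for $j\in S$. The right sides are at most $6\epsilon$ in absolute value. The Gram matrix has unit diagonal and absolute off-diagonal row sums at most $1/4$. Thus $|c_j|\le8\epsilon$ and $\|\beta\|\le8\ell\epsilon\le2\sqrt k\epsilon$. For $j\notin S$ put $v_j=\langle\beta,u_j\rangle+\langle\nu_z,\zeta_j\rangle$, which satisfies $|v_j|\le2\epsilon+2\epsilon$. The result is a $z$-cycle.

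We claim that if $\zeta_S\sim m_S$, $S\subset S'$ and $|S'|\le\ell$, then the completion satisfies

$$\operatorname{Law}(\zeta_{S'})\le4^{|S'\setminus S|}\,m_{S'}.\tag{4}$$

Indeed, choose $i\in\{j_0-\ell,\dots,j_0\}\setminus S'$ and put $\xi_j'=\xi_j+\delta\mathbf 1\{i<j\le j_0\}$. Then $\zeta_j=\xi'_j-\xi'_{j+1}$ for all $j\in[k]\setminus\{i\}$. The $\xi'_j$ are independent. They are uniform on $\mathbb B$ for $j\notin I$, and have density at most $2$ against that law for $j\in I$. At most $2|S'\setminus S|$ of the latter enter $\zeta_{S'}$, which proves (4).

**Step 3: cancellation.** Fix a pattern $\tau$ and a completion with measure $\sigma$. Hold the inputs fixed. For $0\le i\le\ell$, the measure $\sigma^{\otimes i}$ depends on each pair $(q_j,v_j)$ through functions in $\mathbb R\oplus\mathcal P$. Applying (3) to every $j\notin S$ gives

$$\sigma^{\otimes i}=\sum_{\tau'}c(\tau')\,\sigma_{\tau'}^{\otimes i}.\tag{5}$$

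The sum is over patterns $\tau'$ that extend $\tau$ to any set $S'\supset S$, using the inputs of the completion. The coefficients do not depend on $i$. Since $(1+D\kappa)^{2k}\le e^{1/8}$, they satisfy

$$|c(\tau')|\le e^{1/8}\kappa^{|S'\setminus S|},\qquad|c(\tau)-1|\le e^{1/8}-1.$$

Define a signed kernel $\mathcal K(\tau,\cdot)$ by placing mass $c(\tau')$ on each $\tau'$ with $|S'|\le\ell$, and averaging over the completion. Let $\pi$ be a signed measure with $-\Lambda\le\pi\le\Lambda$. Summing (4) over the proper subsets $S$ of $S'$ bounds the absolute density of $\pi\mathcal K-\pi$ against $\Lambda$ by

$$(e^{1/8}-1)+e^{1/8}\big((1+4\kappa/\chi)^\ell-1\big)\le e^{1/4}-1<\tfrac13.$$

The Neumann series $\pi=\sum_{b\ge0}\Lambda(\mathrm{Id}-\mathcal K)^b$ therefore converges, and

$$\pi\mathcal K=\Lambda,\qquad\tfrac12\Lambda\le\pi\le\tfrac32\Lambda.$$

Let $\sigma^z$ be the measure of the completion of a pattern drawn from $\pi/|\pi|$.

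Integrate (5) against $\pi$. The terms with $|S'|\le\ell$ give $|\Lambda|\,\mathbb E(\sigma^0)^{\otimes i}$. Extensions of a pattern by $b$ indices have total absolute coefficient at most $e^{1/8}\vartheta^b/b!$. So the terms with $|S'|>\ell$ have total absolute weight at most

$$\tfrac32e^{1/8}\sum_{b>\ell}\frac{(2\vartheta)^b}{b!}\le\vartheta^\ell.$$

For $0\le i\le\ell$ we obtain

$$\big\|\,|\pi|\,\mathbb E(\sigma^z)^{\otimes i}-|\Lambda|\,\mathbb E(\sigma^0)^{\otimes i}\big\|_1\le\vartheta^\ell n^{-i}.$$

The case $i=0$ shows that $|\pi|$ and $|\Lambda|$ differ by at most $\vartheta^\ell$. Dividing by $|\Lambda|\ge1$ then proves the claim for $i\le\ell$. For $i>\ell$ it follows from $\|\sigma\|_1\le\vartheta/n$. ∎

**Consequence for the data.** Draw each task of group $0$ independently as $P_0+\sigma_1^z+\dots+\sigma_B^z$, with independent cycles. Replace one $\sigma^z_b$ by a copy of $\sigma^0$. The other summands form an independent probability measure. Expanding the $n$-th tensor power shows that the law of the sample changes by at most $\sum_{i\ge1}\binom ni2\vartheta^\ell n^{-i}\le4\vartheta^\ell$. Replacing all cycles in turn changes the law of $\mathcal D$, in $\|\cdot\|_1$, by at most

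$$4NB\vartheta^\ell\le1/4.\tag{6}$$

**Proof of Theorem 1.** Suppose that a learner guarantees the level $\varepsilon$ in the relevant sense. Any random seed is included in $\mathcal D$.

*The parametric term.* Fix one family from Lemma 1. Apply Lemma 5 to $M=25$ basis vectors $x_b$ of $\mathbb R^{s-1}$, with $g_y=t\sum y_bx_b$ and $t^2=1/(25n_T)$. By averaging, some $\mathcal D$ has risk at most $\varepsilon$ for at least half of these targets. Hence $\varepsilon\ge1/(625n_T)$. This settles all three parts when $\Omega=1$. From now on $\Omega=n_Tn^{-2r/\alpha}>1$.

*Part (a).* Take $B=1$ and $d=\lceil25\,\Omega^{1/(2r+2)}\rceil$. The tasks $P_0+\sigma^z$ are covered by Lemma 1. Let the target inputs be uniform on the basis of $\mathbb R^d$, with $f_T=e_0/4+\nu_z$. Let $\mathcal Z(\mathcal D)$ be the set of $z$ whose target has risk at most $\varepsilon$.

By (6), there is a single law of $\mathcal D$ under which every $z$ belongs to $\mathcal Z(\mathcal D)$ with probability at least $1/2$. So $|\mathcal Z(\mathcal D)|\ge2^{d-1}$ for some $\mathcal D$. By (1), $n_T\epsilon^2\le\Omega d^{-2r}\le d^2/625$. Lemma 5, with $M=d$ and $t=\epsilon/\sqrt d$, gives

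$$\varepsilon\ge\frac{\epsilon^2}{25d}\ge J^{-C}n^{-2r/\alpha}d^{-2r-1}\ge J^{-C}\,\frac{\Omega^{1/(2r+2)}}{n_T}.$$

*Part (c).* Repeat this construction with $d=5s$, and fix $\mathcal D$ with $|\mathcal Z(\mathcal D)|\ge2^{d-1}$. The frozen subspace restricts on $\mathbb R^d$ to a subspace of dimension at most $s$, with projector $\Pi$. For uniform $z$ we have $\mathbb E\|\Pi z\|^2\le s$. So at most two fifths of all $z$ have $\|\Pi z\|^2\ge d/2$. Some $z\in\mathcal Z(\mathcal D)$ is not among them, and thus $\varepsilon\ge\epsilon^2/(2d)\ge J^{-C}n^{-2r/\alpha}$.

*Part (b).* Let $x$ be the maximum in the statement. By (a) we may assume $x<\Omega$. Set

$$B=\lfloor n^{p/\alpha}\rfloor,\qquad d_0=n^{p/\alpha}x^{\frac1{2r+2}},\qquad M=\big\lceil25\,\Omega^{1/2}x^{-\frac r{2r+2}}\big\rceil.$$

Since $x\ge\Omega n^{-2p/\alpha}$, we have $25\le M\le26d_0$. Let $d$ be a multiple of $M$ in $[10^5d_0,\,2\cdot10^5d_0]$. Then $\lambda\le n^{-1/\alpha}x^{-1/(2r+2)}\le C\lambda$.

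Draw the input distributions of group $0$ from $B$ independent cycles as above, but generate all their labels from $e_0/4+\nu_z$. Lemma 1 applies with $\beta=0$. Apply (6) to the inputs alone. The law of $\mathcal D$ is then within $1/4$ of the law $\mathbb P_z$ that has the same labelling rule and takes its inputs from copies of $\sigma^0$.

Let $\mathbb P_0$ be the latter law with $\nu_z$ replaced by $0$. A sign with mean $v$ has divergence at most $v^2$ from a fair sign. The inputs other than $e_0$ have total weight at most $B/(8n)$, and rotation invariance gives $\mathbb E\langle\nu_z,\zeta_j\rangle^2\le4\epsilon^2/d$. Hence

$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\le nN\,\frac{Ba^2\epsilon^2}{nd}\le nN\lambda^{2r+1}\le d_0.$$

Now let $\mathcal Z(\mathcal D)$ be the set of $z$ such that all targets with regression function $e_0/4+\nu_z$ have risk at most $\varepsilon$. Then $\mathbb P_z(z\in\mathcal Z(\mathcal D))\ge1/2$. Let $\omega=\max_{\mathcal D}2^{-d}|\mathcal Z(\mathcal D)|$. The data processing inequality for this event, with $z$ uniform, gives $\frac12\log(1/\omega)-\log2\le d_0$.

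Fix a maximizing $\mathcal D$, and let $\Delta(z)$ be the Hamming distance from $z$ to $\mathcal Z(\mathcal D)$. McDiarmid's inequality gives $\omega\le\exp(-2(\mathbb E\Delta)^2/d)$, so $\mathbb E\Delta\le d/200$. At least half of all $z$ therefore have $\Delta(z)\le d/100$.

Split the coordinates into $M$ equal blocks. For $y\in\{\pm1\}^M$, let $z\circ y$ be $z$ with block $b$ multiplied by $y_b$. By averaging, there is a $z^*$ such that, for at least half of all $y$, some $z_y\in\mathcal Z(\mathcal D)$ lies within distance $d/100$ of $z^*\circ y$.

Let $x_b$ be block $b$ of $z^*$, normalized to unit length, and let $t=\epsilon/\sqrt M$. Then $\langle\nu_{z^*\circ y},x_b\rangle=ty_b$, and Bessel's inequality gives

$$\frac1M\sum_b\big(\langle\nu_{z_y},x_b\rangle-ty_b\big)^2\le\frac{t^2}{25}.$$

By (1), $n_T\epsilon^2\le M^2/625$. Lemma 5 with $g_y=e_0/4+\nu_{z_y}$ now yields $\varepsilon\ge\epsilon^2/(25M)\ge J^{-C}\psi(x)$. ∎

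### A.2 Proof of Theorem 2

Here $X\lesssim Y$ means $X\le L^CY$. Let $R=\lceil\alpha^{-1}\log_2(nN)\rceil$. Divide each source sample into $2R+1$ blocks of size $m=\lfloor n/(2R+1)\rfloor$. One block gives a pilot estimate, and each of at most $R$ rounds uses two fresh blocks.

**Pilot.** Let $\hat f_i$ be the ridge estimate from the first block, with parameter $m^{-1/4}$. Its population version is within $m^{-r/4}$ of $f_i$. By Fact 1 and $n\ge L^C$, with probability at least $0.9$ we have $\max_i\|\hat f_i-f_i\|\le\delta:=10^{-4}\gamma$. We work on this event.

Let $F=N^{-1/2}[f_1,\dots,f_N]$, and define $\hat F$ likewise. Let $H\in\mathbb R^{N\times s}$ hold the top $s$ right singular vectors of $\hat F$, and let $h_i\in\mathbb R^s$ be its $i$-th row multiplied by $\sqrt N$. Put $V=FH$ and $U_0=\hat FH$, and let $\hat P$ project onto $\operatorname{ran}U_0$.

Then $\|V-U_0\|_{HS}\le\delta$, and the $s$-th singular values of $U_0$, $V$ and $\hat PV$ are at least $\sqrt\gamma/2$. In particular $\operatorname{ran}V=\mathcal H_s$, and we can write $f_i=Va_i$. From $U_0h_i=\hat P\hat f_i$ we get $\|h_i\|\le3/\sqrt\gamma$ and

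$$\hat PV(a_i-h_i)=\hat P(f_i-\hat f_i)-\hat P(V-U_0)h_i.$$

Together with $V=\frac1N\sum f_ih_i^\top$, this gives

$$\|a_i-h_i\|\le\eta:=10^{-3},\qquad\frac1N\sum_ia_ih_i^\top=\frac1N\sum_ih_ih_i^\top=I_s.\tag{7}$$

**One round.** Fix $(nN)^{-1/\alpha}\le\lambda\le\lambda_0\le1$ with $m\lambda_0^\alpha\ge CL^2$, and put $M_0=\lambda_0/\lambda$. A round starts from a list of maps $\mathbb R^s\to\mathcal H$, one of which is within $\rho$ of $V$ in Hilbert–Schmidt norm. It produces a longer list with $\rho$ halved.

We drop the task index where possible. Let $\Psi g=m^{-1/2}(g(x_j))_{j\le m}$ be the sampling operator of one fresh block, and let $\Psi'$ be that of the other. Put $\hat\Sigma=\Psi^*\Psi$ and $\hat\Sigma'=\Psi'^*\Psi'$. Define the observable operators

$$Q=\lambda_0(\hat\Sigma'+\lambda_0)^{-1},\qquad Wg=\big(\Psi Qg,\ \sqrt{\lambda_0}\,(I-Q)g\big)\in\mathbb R^m\oplus\mathcal H.$$

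For the analysis only, let

$$w=\Sigma_\lambda^{-1}f,\qquad\zeta_j=w(x_j)Q\phi(x_j)-Q\Sigma w,\qquad O=m^{-2}\sum_{j\ne l}\zeta_j\otimes\zeta_l.$$

Assumption 4 gives $\|f-\Sigma w\|\le\lambda^r$ and $\|\Sigma^{1/2}w\|^2\le\lambda^{2r-1}$.

**Lemma 2 (Inputs).** With probability at least $1-4/(100R)$ over the inputs of the round, every task satisfies

$$\|Q\phi(x_j)\|^2\le m\lambda_0,\qquad\|Qf\|^2\le2\lambda_0^{2r},\qquad\|W\|^2\le5\lambda_0,\tag{8}$$

and $Wg=G(\Psi g,\Psi'g)$ for an observable linear map with $\|G\|\le4$. On the same event,

$$\frac1N\sum_i\|W_i\|_{HS}^2\lesssim\lambda_0^{1-p},\quad\frac1N\sum_i\|\Psi_iw_i\|^2\lesssim\lambda^{2r-1},\quad\Big\|\frac1N\sum_iO_i\Big\|_{HS}\lesssim\frac{M_0\lambda^{2r}}{\sqrt N}.\tag{9}$$

*Proof.* Apply Fact 2 after appending an independent random sign to $\phi(X)$, which makes the covariance have norm one. With probability at least $1-1/(100R)$, all tasks satisfy

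$$\tfrac12\Sigma_{\lambda_0}\preceq\hat\Sigma_{\lambda_0},\ \hat\Sigma'_{\lambda_0}\preceq2\Sigma_{\lambda_0}.$$

Hence $Q^2\preceq Q\preceq2\lambda_0\Sigma_{\lambda_0}^{-1}$. Assumption 3 gives $\|Q\phi(x)\|^2\le4\lambda_0^{1-\alpha}\le m\lambda_0$ almost surely, and Assumption 4 gives the bound on $Qf$.

We also have $\|\Psi(\hat\Sigma'_{\lambda_0})^{-1/2}\|\le2$, which bounds $W$. Write $I-Q=E\Psi'$ with $E=(\hat\Sigma'_{\lambda_0})^{-1}\Psi'^*$. Then $\|\Psi E\|\le2$ and $\sqrt{\lambda_0}\|E\|\le1$. So we can take $G(y,y')=(y-\Psi Ey',\sqrt{\lambda_0}Ey')$.

Each bound in (9) follows from Markov's inequality at level $1/(100R)$. For the first, on the event above,

$$\|W\|^2_{HS}\le2\lambda_0\operatorname{tr}\big((\hat\Sigma+\hat\Sigma')\Sigma_{\lambda_0}^{-1}\big).$$

The right side has mean $4\lambda_0\operatorname{tr}(\Sigma\Sigma_{\lambda_0}^{-1})\le C\lambda_0^{1-p}$, by Assumption 2 if $p<1$ and by $\operatorname{tr}\Sigma\le1$ if $p=1$. For the second, $\mathbb E\|\Psi w\|^2\le\lambda^{2r-1}$. For the third, condition on primed inputs that satisfy the covariance comparison. The $O_i$ are then independent and centered, and

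$$\mathbb E\|O_i\|_{HS}^2\le2m^{-2}(\mathbb E\|\zeta_1\|^2)^2\le2(\lambda_0\lambda^{2r-1})^2.\qquad∎$$

**Flattening.** For a map $U:\mathbb R^s\to\mathcal H$, let $\mathcal A(U)$ consist of the following vectors, over all tasks, normalized when nonzero:

- the vectors $Q\phi(x_j)$, $j\le m$;
- an orthonormal basis of $\operatorname{ran}(QU)$;
- the vectors $W^*e$, for $e$ in an orthonormal basis of $\operatorname{ran}(WU)$.

Call a map $B:\mathbb R^s\to\mathcal H$ *flat at $U$* if $\|B\|_{HS}\le\rho$ and $|\langle v,u\rangle|\le\rho/\sqrt{M_0}$ for every column $v$ of $B$ and every $u\in\mathcal A(U)$.

A *move* adds $\pm\rho u/\sqrt{M_0}$ to one column of $U$, for some $u\in\mathcal A(U)$. If $\|V-U\|_{HS}\le\rho$ and $V-U$ is not flat at $U$, some move lowers $\|V-U\|_{HS}^2$ by more than $\rho^2/M_0$.

Enlarge the list by all maps reachable in at most $M_0$ moves, recomputing $\mathcal A$ after each move. This multiplies its size by at most $(1+2sN(m+2s))^{M_0}$. The enlarged list contains a map $U$ for which $A:=V-U$ is flat at $U$. This $U$ can be selected without reference to the labels of the round.

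**Lemma 3 (Testing).** Suppose that $nN\lambda^2\rho^2\ge L^C\lambda_0^{1-p}$, and condition on inputs satisfying Lemma 2. There is a rule that assigns to each $U$ a map $B$ flat at $U$, with the following property. If $A=V-U$ is flat at $U$, then with probability at least $1-1/(100R)$ we have $\|B\|_{HS}\le\|A\|_{HS}$, and there are $b_i,b_i'$ within $\eta$ of $h_i$ such that

$$\frac1N\sum_i\big\|W_i\big(Vb_i-(U+B)b'_i\big)\big\|^2\lesssim\lambda\rho^2.\tag{10}$$

*Proof.* Let $S=\frac1N\sum W_i^*W_i$. By (9), the number of its eigenvalues above $\lambda$ is $\lesssim\lambda_0^{1-p}/\lambda$. A grid on the corresponding coordinates divides the flat maps into closed convex cells of diameter at most $3\sqrt\lambda\rho$ in the seminorm $\|S^{1/2}\cdot\|_{HS}$. Let $\mathcal N$ contain the element of least Hilbert–Schmidt norm from each nonempty cell. Then $\log|\mathcal N|\lesssim\lambda_0^{1-p}/\lambda$.

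Equip $N$-tuples with the norm $(\frac1N\sum_i\|\cdot\|^2)^{1/2}$. Let $\theta=12\rho\sqrt{\lambda/\gamma}$, and for $B\in\mathcal N$ define the compact convex set

$$\mathcal C_B=\big\{(W_i(U+B)b_i)_{i\le N}:\ \|b_i-h_i\|\le\eta\text{ for all }i\big\}.$$

From the label vectors $y_i,y_i'$ of the two blocks, form $Z=(m^{-1/2}G_i(y_i,y_i'))_i$. Its mean is $(W_iVa_i)_i$. For each pair of sets at distance at least $4\theta$, take the hyperplane that perpendicularly bisects a shortest segment between them. Eliminate the candidate on the side opposite to $Z$, breaking ties arbitrarily. Return a survivor $B$ of least norm, or $0$ if there is none.

Let $A^\circ\in\mathcal N$ represent a cell containing $A$. Any $b_i$ within $\eta$ of $h_i$ has $\|b_i\|\le4/\sqrt\gamma$, so

$$\frac1N\sum_i\|W_i(A-A^\circ)b_i\|^2\le\theta^2.\tag{11}$$

In particular $\mathbb EZ$ is within $\theta$ of $\mathcal C_{A^\circ}$. A test can eliminate $A^\circ$ only if $Z-\mathbb EZ$ is at least $\theta$ along its unit normal. This component is a combination of independent centered labels, whose squared coefficients sum to at most $16/(mN)$. By Hoeffding's inequality, $A^\circ$ is eliminated with probability at most $|\mathcal N|e^{-mN\theta^2/32}\le1/(100R)$.

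If $A^\circ$ survives, then $\|B\|_{HS}\le\|A^\circ\|_{HS}\le\|A\|_{HS}$. Moreover $\mathcal C_B$ and $\mathcal C_{A^\circ}$ are at distance less than $4\theta$. With (11), this proves (10). ∎

**Lemma 4 (Flat errors are visible).** Assume (8)–(10), with $A$ and $B$ flat at $U$. Put $z_i=Ab_i-Bb_i'$. Then

$$\frac1N\sum_i\langle Aa_i,z_i\rangle\lesssim\lambda^r\rho\big(1+M_0^{1/2}N^{-1/4}\big)+\rho^2\big(M_0^{-1/2}+m^{-1/2}\big).\tag{12}$$

*Proof.* We have $\|Aa_i\|,\|z_i\|\lesssim\rho$, and $|\langle z_i,u\rangle|\lesssim\rho/\sqrt{M_0}$ for all $u\in\mathcal A(U)$.

By flatness and (8), the projection of $Wz$ onto $\operatorname{ran}(WU)$ has squared norm $\lesssim\lambda_0\rho^2/M_0=\lambda\rho^2$. Since $Vb-(U+B)b'=z+U(b-b')$, the orthogonal component is controlled by (10). Thus

$$\frac1N\sum_i\|W_iz_i\|^2\lesssim\lambda\rho^2.\tag{13}$$

Let $\xi=Q(\hat\Sigma-\Sigma)w=m^{-1}\sum_j\zeta_j$. From $Aa=f-Ua$ we obtain

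$$Aa=(I-Q)Aa-QUa+Q(f-\Sigma w)+Q\hat\Sigma w-\xi.$$

We pair each of the five terms with $z$ and average over the tasks.

1. Since $\|(I-Q)z\|\le\|Wz\|/\sqrt{\lambda_0}$, the first term contributes $\lesssim\rho^2/\sqrt{M_0}$ by (13).

2. We have $\|QUa\|\le\|Qf\|+\|Aa\|\lesssim\lambda_0^r+\rho$. Flatness and $r\le1/2$ give
$$|\langle QUa,z\rangle|\lesssim(\lambda_0^r+\rho)\rho/\sqrt{M_0}\le\lambda^r\rho+\rho^2/\sqrt{M_0}.$$
The same holds with $z$ replaced by a column of $A$ or $B$.

3. The third term contributes $\lesssim\lambda^r\rho$.

4. We have $|\langle Q\hat\Sigma w,z\rangle|=|\langle\Psi w,\Psi Qz\rangle|\le\|\Psi w\|\|Wz\|$. By (9) and (13), this contributes $\lesssim\lambda^r\rho$.

5. Let $v$ be a column of $A$ or $B$. Flatness and (8) give $\langle Q\phi(x_j),v\rangle^2\le m\lambda\rho^2$. Separating the diagonal and off-diagonal terms,
$$\langle\xi,v\rangle^2\le\langle v,Ov\rangle+2\lambda\rho^2\|\Psi w\|^2+\tfrac2m\langle Q\Sigma w,v\rangle^2.$$
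Since $Q\Sigma w=Q(\Sigma w-f)+QUa+QAa$, item 2 gives $|\langle Q\Sigma w,v\rangle|\lesssim\lambda^r\rho+\rho^2$. The vector $v$ is the same for all tasks, so (9) yields
$$\frac1N\sum_i\langle\xi_i,v\rangle^2\lesssim\lambda^{2r}\rho^2\Big(1+\frac{M_0}{\sqrt N}\Big)+\frac{\rho^4}m.$$
Each $z_i$ combines these $2s$ columns with coefficients $\lesssim1$. The last term therefore contributes at most the square root of this bound, up to a factor $L^C$.

Summing the five contributions proves (12). ∎

**Proof of Theorem 2.** Take $\lambda=n^{-1/\alpha}/M$ and $\lambda_0=L^{C_1}n^{-1/\alpha}$, and consider $\rho\ge\rho_*:=L^{C_2}\lambda^r$. The hypothesis on $M$ gives

$$M^2\le N,\qquad nN\lambda^{2r+2}\ge n^{-(1-p)/\alpha}.$$

The constants in Lemmas 2–4 do not depend on $C_1$ or $C_2$. Choose first $C_1$, then $C_2$, and then the constant in $n\ge L^C$ sufficiently large. The hypotheses of the lemmas then hold, and the left side of (12) is at most $\rho^2/10$.

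We have $\|z_i-(A-B)h_i\|\le2\eta\rho$. By (7), $\frac1N\sum\|Aa_i\|\le(1+\eta)\rho$ and

$$\langle A,A-B\rangle_{HS}=\frac1N\sum_i\langle Aa_i,(A-B)h_i\rangle\le\frac{\rho^2}{10}+3\eta\rho^2\le\frac{\rho^2}8.$$

Since $\|B\|_{HS}\le\|A\|_{HS}$, it follows that

$$\|V-(U+B)\|^2_{HS}=\|A-B\|_{HS}^2\le2\langle A,A-B\rangle_{HS}\le\rho^2/4.$$

The round ends by replacing every $U$ in the enlarged list by its update $U+B$. Only the update of the selected flat $U$ has to succeed.

Start from $\{U_0\}$ and $\rho=1$, and stop when $\rho<\rho_*$. This takes at most $R$ rounds. The total failure probability is at most $0.1+R\cdot5/(100R)<1/4$. The final list has logarithmic size $\lesssim M$ and contains a map within $\rho_*$ of $V$.

Every $f\in\mathcal H_s$ with $\|f\|\le1$ equals $Vc$ for some $\|c\|\le2/\sqrt\gamma$, and $\|V\|\le1$. Let $\mathcal G$ consist of all $Uc$, with $U$ in the list and $c$ in a minimal $\rho_*$-net of that ball. Then $\log|\mathcal G|\lesssim M$, and $f$ is within $3\rho_*/\sqrt\gamma$ of $\mathcal G$. ∎

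### A.3 Proof of Theorem 3

Let $M=((N/N_*)\wedge\Omega)^{1/(2r+2)}$. Condition on the event of Theorem 2, which does not involve the target, and let $\rho$ be the accuracy stated there.

From each $g_1\in\mathcal G$, run the recursion

$$g_{t+1}=g_t-\eta\,(g_t(x_t)-y_t)\,\phi(x_t),\qquad\eta=1\wedge\rho/\sqrt{n_T},$$

over the target sample. Put $e_t=\mathbb E\|g_t-f_T\|^2_{L_2(\mu_T)}$. Expanding the square gives

$$\mathbb E\|g_{t+1}-f_T\|^2\le\mathbb E\|g_t-f_T\|^2-2\eta e_t+\eta^2(e_t+1).$$

For a starting point within $\rho$ of $f_T$, summation yields

$$\sum_{t\le n_T}e_t\le\rho^2/\eta+\eta n_T\le\rho^2+2\rho\sqrt{n_T}.$$

Clip all predictions to $[-1,1]$, which cannot increase the loss. Combine them by exponential weights with parameter $1/8$. The square loss on $[-1,1]$ is $1/8$-exp-concave, so the cumulative loss exceeds that of each sequence by at most $8\log|\mathcal G|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

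Let $\hat f$ be the average of the $n_T$ combined predictors. By convexity, for every target,

$$\operatorname{Risk}\le\frac{8\log|\mathcal G|+\rho^2+2\rho\sqrt{n_T}}{n_T}\le L^C\,\frac{M+\Omega^{1/2}M^{-r}}{n_T}.$$

Since $M^{1+r}\le\Omega^{1/2}$, the right side is at most $2L^C\psi(N/N_*)$. ∎

## B Auxiliary Results

**Lemma 5.** Let $x_1,\dots,x_M$ be orthonormal, with $M\ge25$, and let $0<t^2\le M/(100n_T)$. Suppose that for at least half of all $y\in\{\pm1\}^M$ we are given $g_y$ with

$$\|g_y\|\le1,\qquad\frac1M\sum_b(g_y(x_b)-ty_b)^2\le\frac{t^2}{25}.$$

Consider $n_T$ samples with inputs uniform on the $x_b$ and labels $\pm1$ of mean $g_y$. Then every estimator has expected squared $L_2$ error at least $t^2/25$ for one of these $y$.

*Proof.* A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. So we can select at least $e^{M/8}/2$ of the given $y$ at mutual distance at least $M/4$. The corresponding $g_y$ are $0.6t$-separated in $L_2$.

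Each sample law has divergence at most $n_T(1.2t)^2\le0.0144M$ from the law with fair labels. By Fano's inequality, any test errs with average probability at least

$$1-\frac{0.0144M+\log2}{M/8-\log2}\ge\frac12.$$

For some $y$ the risk is therefore at least $(0.3t)^2/2\ge t^2/25$. ∎

## C Concentration Inequalities

Both statements concern $m$ independent samples and a bounded measurable kernel.

**Fact 1 (Smale and Zhou, 2007, Theorem 1).** Suppose $\|\phi(X)\|\le1$ and $|Y|\le1$. Let $\hat f_\lambda$ be the ridge estimate, and let $f_\lambda=\Sigma_\lambda^{-1}\Sigma f$. With probability at least $1-\delta$,

$$\|\hat f_\lambda-f_\lambda\|\le\frac{6\log(2/\delta)}{\lambda\sqrt m}.$$

**Fact 2 (Fischer and Steinwart, 2020, Lemma 17).** Suppose $\langle\phi(X),\Sigma^{\alpha-1}\phi(X)\rangle\le A$ almost surely. For $\tau\ge1$ and $\lambda>0$ put

$$x=\frac{A\tau}{m\lambda^\alpha}\log\Big(2e\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\big(1+\lambda/\|\Sigma\|\big)\Big).$$

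With probability at least $1-2e^{-\tau}$,

$$\big\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\big\|\le\tfrac43x+\sqrt{2x}.$$
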